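# When to Trust: Certifying Rigid Motions with Two-View Geometric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusion-based motion segmentation groups point tracks by fitting homographies and fundamental matrices to pairs of frames. A good fit need not imply a rigid motion, and this paper determines when it does. Consider complete, noise-free tracks that admit a fundamental matrix for every pair of frames, with no tracked point at an epipole and no three epipoles collinear in any frame. We prove that with at least eight frames, either the tracks have one common projective reconstruction, or one family of homographies explains all of them outside image curves of total degree at most 16. Nothing is assumed about the shape of the scene or its deformation. Eight is sharp, and neither the homography alternative nor the non-collinearity condition can be dropped. Under a rank condition that 27 generic scene points satisfy, five frames with distinct epipoles already force the matrices to come from one set of cameras, while four do not. For non-collinear epipoles, this last conclusion is stable under noise at a linear rate.

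## Introduction

Motion segmentation divides the point tracks of a video into rigidly moving groups. Rigidity concerns all frames at once, but it is usually tested with models fitted to two frames at a time. Xu, Cheong, and Li (2018) fuse affine maps, homographies and fundamental matrices. Jiang et al. (2021) fit these models to consecutive frames and extract a block-diagonal structure shared by their affinities. Their motivation is that homographies split true motions, whereas fundamental matrices accept unrelated tracks. This leaves a basic question: *which false positives can the fundamental model produce, and is the homography enough to expose them?*

Related theory follows three directions. The first assumes that cameras are given. The pairwise epipolar constraints then characterize the images of a point, provided that the centres are not coplanar (Heyden and Åström 1997; Trager, Hebert, and Ponce 2015). The second asks when given fundamental matrices come from common cameras, and answers with additional equations linking several matrices (Hartley and Zisserman 2003; Kasten et al. 2019; Bråtelund and Rydell 2023; Duff et al. 2026). The third assumes that a reconstruction exists and classifies the scenes for which it is ambiguous (Hartley and Kahl 2007; Bråtelund 2024).

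A segmentation method, however, has no cameras and imposes no equations between its matrices. Consecutive frames cannot certify rigidity, since each new point may slide along its epipolar line. Agarwal et al. (2025) observe that even all pairs of frames are insufficient when the epipoles in each frame coincide. We know of no earlier theorem that derives a multi-frame reconstruction from independent pairwise fits.

In this paper, we show that shared tracks force the missing equations. We reconstruct space from two frames and regard every other frame as a camera with two slits. Each remaining constraint becomes a quartic surface containing the scene, and we determine which surfaces these quartics can share. The contributions are as follows.

- With eight frames and no three collinear epipoles, every false positive on exact tracks is explained by homographies, apart from tracks on curves of bounded degree. In this sense the two models already in use are complete.
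- Under a rank condition on two frames, five frames with distinct epipoles force common cameras. We also prove a noisy version for non-collinear epipoles.
- Explicit examples show that both numbers of frames are optimal.

## Methodology

We first define the test applied to a candidate group, and then rewrite it in three-dimensional space.

### Two-View Tests for a Group of Tracks

A group consists of $N$ tracks over $T\ge4$ frames, with homogeneous coordinates $x_i^f\in\mathbb R^3\setminus\{0\}$. A camera is a $3\times4$ matrix of rank three, and its centre is its kernel.

**Definition 1 (Rigid and epipolar groups).** A group is *rigid* if there are real cameras $P_f$ and points $z_i\in\mathbb P^3$ such that each $P_fz_i$ is a nonzero multiple of $x_i^f$. It is *epipolar* if there are real rank-two matrices $F_{fg}=F_{gf}^\top$ with
$$(x_i^f)^\top F_{fg}\,x_i^g=0\qquad\text{for all } i \text{ and all } f\ne g, \tag{1}$$
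and no tracked point is an epipole. The epipole $e_{fg}$ is the point of frame $f$ with $e_{fg}^\top F_{fg}=0$.

The matrices are *compatible* if they are the fundamental matrices of one set of cameras. We always assume that the $T-1$ epipoles of each frame are distinct. They are in *general position* if no frame contains three collinear epipoles. For actual cameras, this means that no four centres are coplanar.

### Transfer from a Base Pair

Choose two frames as the *base*, and number them 1 and 2. Take cameras $P_1,P_2$ with fundamental matrix $F_{12}$ and centres $c_1,c_2$. The line $c_1c_2$ is the *baseline*. Each track triangulates to a point $z_i$.

For any other frame $h$, epipolar transfer intersects two epipolar lines:
$$\Phi_h(z)=(F_{h1}P_1z)\times(F_{h2}P_2z).$$
By Eq. (1), $\Phi_h(z_i)$ is a multiple of $x_i^h$. It is zero only if $x_i^h$ lies on the line $e_{h1}e_{h2}$. Hence, for distinct $h,k$ outside the base, the quartic form
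$$Q_{hk}(z)=\Phi_h(z)^\top F_{hk}\,\Phi_k(z) \tag{2}$$
vanishes at every $z_i$. It vanishes to order at least two at $c_1$ and $c_2$.

Choose coordinates with $e_{h1}=(0,0,1)$ and $e_{h2}=(0,1,0)$. The two epipolar lines are $(a,-p,0)$ and $(b,0,-q)$ for linear forms $a,b,p,q$ in $z$, so
$$\Phi_h=(pq,\ aq,\ bp). \tag{3}$$
This is a two-slit camera in the sense of Trager et al. (2017), except that its slits may meet. The *slits*
$$\ell_{1h}=\{p=a=0\},\qquad \ell_{2h}=\{q=b=0\}$$
are the viewing rays of $e_{1h}$ and $e_{2h}$. All $2(T-2)$ slits are distinct, and none is the baseline. The map $\Phi_h$ is dominant, and its general fibre is a line.

If $p$ and $q$ are proportional, we call $h$ *pinhole*. After rescaling, $\Phi_h=p\,P_hz$ for the camera $P_h=(p,a,b)$, and the plane $p=0$ contains the baseline. Otherwise we call $h$ *twisted*, and write $m_h$ for the line $\{p=q=0\}$.

**Lemma 1 (Twisted frames constrain the scene).** *If $h$ is twisted, then $Q_{hk}\equiv0$ for at most one $k$. For that $k$, either the slits of $h$ meet or $m_h$ is a slit of $k$.*

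## Rigidity Analysis

Let $M$ be the $N\times36$ matrix whose $i$-th row lists the monomials of bidegree $(2,2)$ in $(x_i^1,x_i^2)$, divided by $\sqrt N$. The multiples of the constraint given by $F_{12}$ form a nine-dimensional space, so an epipolar group has $\operatorname{rank}M\le27$. Any 27 generic points of space give equality.

**Theorem 1 (Five frames under a rank condition).** *Suppose that a group is epipolar over $T\ge5$ frames, with distinct epipoles in each frame and $\operatorname{rank}M=27$. Then its matrices are compatible. If the resulting centres are not coplanar, the group is rigid. If they are coplanar, it is rigid after removing the tracks that lie on the line of epipoles in every frame.*

The main result removes every condition on the scene.

**Theorem 2 (Eight frames for arbitrary scenes).** *Suppose that a group is epipolar over $T\ge8$ frames, with epipoles in general position. Then at least one of the following holds.*

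*(a) The group is rigid.*

*(b) There are homographies $H_f$ and algebraic curves $\Gamma_f$, possibly empty, with $\sum_f\deg\Gamma_f\le16$, such that each track either satisfies $x_i^f\propto H_fx_i^1$ for all $f$, or has $x_i^f\in\Gamma_f$ for some $f$.*

A curve of degree $d$ contains at most $d(d+3)/2$ generic points. Thus, if the points within each image are generic, alternative (b) says that homographies explain all but at most 152 tracks, however large $N$ and $T$ are.

**Theorem 3 (Stability).** *Fix $T\ge5$ and a compact set $\mathcal K$ of families $(F_{fg})$ of unit-norm rank-two matrices with epipoles in general position. There is a constant $C_{\mathcal K}$ with the following property. Suppose that unit vectors $x_i^f$ satisfy Eq. (1) for a family in $\mathcal K$, up to root-mean-square residual $\varepsilon$ in each pair of frames. If the 27th largest singular value of $M$ is $\sigma>0$, then the family lies within $C_{\mathcal K}\,\varepsilon/\sigma$ of a compatible family.*

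For a long clip, fewer than $7T$ fundamental matrices are needed.

**Corollary 1 (Sliding windows).** *Let $T\ge8$. Suppose that every window of eight consecutive frames satisfies the hypothesis of Theorem 2 but not alternative (b). Suppose also that, for consecutive frames, Eq. (1) has only one solution matrix up to scale. Then the group is rigid over the whole clip.*

All proofs are in the supplementary materials below.

## Examples

Each example uses sufficiently many generic real points of the stated set.

**Four frames do not suffice in Theorem 1.** For $z=(z_0,\dots,z_3)$, let frame $f=1,2,3$ delete the coordinate $z_f$, and let frame 4 be $(1/z_1,1/z_2,1/z_3)$. Any two frames share a ratio of coordinates, which gives a rank-two bilinear constraint. The epipoles are the coordinate points. Frames 1 and 2 determine $z$ up to a projective transformation, and frame 4 is not a linear image of $z$.

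**Seven frames do not suffice in Theorem 2.** Take six general real points $p_1,\dots,p_6$ in frame 0. The cubics through them map this frame birationally onto a smooth cubic surface $X$. The conic $\gamma_j$ through the five points other than $p_j$ maps to a line $\ell_j$, and these six lines are pairwise skew (Hartshorne 1977, V.4). Let frame $j$ view $X$ from a general centre $c_j\in\ell_j$.

The planes through $\ell_j$ pull back to $\gamma_j$ times the lines through $p_j$. Hence frames 0 and $j$ satisfy an epipolar constraint with $e_{0j}=p_j$. Since the six lines are skew, no four centres are coplanar, and no $\ell_j$ is coplanar with two other centres. The epipoles are therefore in general position.

As $X$ lies on no quadric, frames 1 and 2 reconstruct it uniquely. A camera maps a smooth cubic surface with degree two or three, whereas frame 0 has degree one. Thus (a) fails. So does (b), which can account for only boundedly many generic points of $X$.

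**General position is needed for every $T$.** Map frame 0 onto a ruled cubic by $(s,t,w)\mapsto(sw,tw,s^2,t^2)$. The planes through the ruling $t=\tau s$ pull back to $(t-\tau s)\langle w,\,t+\tau s\rangle$. Cameras at general points of any number of general rulings therefore give an epipolar group. Its epipoles are distinct, but those in frame 0 are the collinear points $(1,-\tau,0)$. No nonzero linear form $\gamma$ has $\gamma s,\gamma t,\gamma w\in\langle sw,tw,s^2,t^2\rangle$, so frame 0 is not a camera view. Both alternatives fail as before.

**The homography alternative is needed.** Take tracks with $x_i^f=x_i^1$, and add two generic tracks $u^f,v^f$. The only solution of Eq. (1) is $F_{fg}\propto[e_{fg}]_\times$, where $e_{fg}$ is the intersection of the lines $u^fu^g$ and $v^fv^g$. These epipoles are in general position. Rigidity would require $e_{13}^\top F_{12}e_{23}=0$. By Desargues' theorem, this fails unless the triangles $u^1u^2u^3$ and $v^1v^2v^3$ are in perspective. This is the classical planar-parallax configuration (Criminisi, Reid, and Zisserman 1998).

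## Conclusion

For exact, complete tracks that avoid the epipoles, with the epipoles in general position, eight frames reduce the false positives of the fundamental model to homographies and tracks on low-degree curves. This gives a geometric reason to fuse these two models, and to fit them across windows of frames. Rigidity here is projective, and we do not analyze any particular clustering algorithm. We do not claim that the bound 16 is optimal, and a noisy version of Theorem 2 remains open.

## References

Agarwal, S.; Connelly, E.; Crannell, A.; Duff, T.; and Thomas, R. R. 2025. A Computer Vision Problem in Flatland. arXiv:2501.05429.

Bråtelund, M. 2024. A Classification of Critical Configurations for any Number of Projective Views. arXiv:2401.03450.

Bråtelund, M.; and Rydell, F. 2023. Compatibility of Fundamental Matrices for Complete Viewing Graphs. In *ICCV*.

Criminisi, A.; Reid, I.; and Zisserman, A. 1998. Duality, Rigidity and Planar Parallax. In *ECCV*.

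Dolgachev, I. 2012. *Classical Algebraic Geometry: A Modern View*. Cambridge University Press.

Duff, T.; Korotynskiy, V.; Leykin, A.; and Pajdla, T. 2026. Multiprojective Geometry of Compatible Triples of Fundamental and Essential Matrices. arXiv:2602.23450.

Hartley, R.; and Kahl, F. 2007. Critical Configurations for Projective Reconstruction from Multiple Views. *IJCV* 71(1).

Hartley, R.; and Zisserman, A. 2003. *Multiple View Geometry in Computer Vision*. Cambridge University Press.

Hartshorne, R. 1977. *Algebraic Geometry*. Springer.

Heyden, A.; and Åström, K. 1997. Algebraic Properties of Multilinear Constraints. *Math. Methods Appl. Sci.* 20(13).

Jiang, Y.; Xu, Q.; Ma, K.; Yang, Z.; Cao, X.; and Huang, Q. 2021. What to Select: Pursuing Consistent Motion Segmentation from Multiple Geometric Models. In *AAAI*.

Kasten, Y.; Geifman, A.; Galun, M.; and Basri, R. 2019. GPSfM: Global Projective SFM Using Algebraic Constraints on Multi-View Fundamental Matrices. In *CVPR*.

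Trager, M.; Hebert, M.; and Ponce, J. 2015. The Joint Image Handbook. In *ICCV*.

Trager, M.; Sturmfels, B.; Canny, J.; Hebert, M.; and Ponce, J. 2017. General Models for Rational Cameras and the Case of Two-Slit Projections. In *CVPR*.

Xu, X.; Cheong, L. F.; and Li, Z. 2018. Motion Segmentation by Exploiting Complementary Geometric Models. In *CVPR*.

## Supplementary Materials

### A. Standard Facts

We work over $\mathbb C$ unless stated otherwise, and use the following results.

**(S1)** A rank-two matrix is the fundamental matrix of a camera pair, unique up to a projective transformation. The pair can be chosen real if the matrix is real. For cameras $P,P'$ with distinct centres, $(Pz)^\top FP'z\equiv0$ exactly when $F$ is a multiple of their fundamental matrix (Hartley and Zisserman 2003, Ch. 9).

**(S2)** A quadratic birational map of the plane has three base points, counting infinitely near ones, and is given by all conics through them. If two such maps $\psi,\psi'$ share $k$ base points, then $\psi'\psi^{-1}$ is given by coprime forms of degree $4-k$ (Dolgachev 2012, Ch. 7).

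**(S3)** Let $E,C$ be divisor classes on a smooth projective surface with $E^2>0$ and $E\cdot C=0$. Then $C^2<0$ or $C$ is numerically trivial. This is the Hodge index theorem (Hartshorne 1977, V.1).

### B. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The lines through $e_{hk}$ pull back under $\Phi_h$ to a pencil $\mathcal P_{hk}$ of quadratic forms. If $e_{hk}=(1,\alpha,\beta)$, then
$$\mathcal P_{hk}=\langle a_kq,\ b_kp\rangle,\qquad a_k=a-\alpha p,\quad b_k=b-\beta q. \tag{4}$$
Otherwise $e_{hk}=(0,\alpha,\beta)$ with $\alpha\beta\ne0$, and $\mathcal P_{hk}=\langle pq,\ \beta aq-\alpha bp\rangle$. This second kind of pencil vanishes only on $\ell_{1h}\cup\ell_{2h}\cup m_h$.

The pencil (4) has a common factor only if $a_k\propto b_k$. In that case $a_k=0$ is the plane spanned by the slits of $h$, which determines $\alpha$ and $\beta$. Hence:

$(*)$ *For twisted $h$, the pencil $\mathcal P_{hk}$ has a common factor for at most one $k$, and then the slits of $h$ meet.*

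Since $F_{hk}$ has rank two, $Q_{hk}=U_1U_2'-U_2U_1'$ for bases $U$ of $\mathcal P_{hk}$ and $U'$ of $\mathcal P_{kh}$. Suppose that $Q_{hk}\equiv0$ and that $\mathcal P_{hk}$ has no common factor. Then $\mathcal P_{hk}=\mathcal P_{kh}$, so this pencil vanishes on the four distinct slits of $h$ and $k$. It must have the form (4), whose zero set is
$$\ell_{1h}\cup\ell_{2h}\cup m_h\cup\{a_k=b_k=0\}.$$
Thus $m_h$ is a slit of $k$, which determines $k$.

In this situation the slits of $h$ cannot meet. A common point would lie on all four lines, and so would equal both $\ell_{1h}\cap\ell_{1k}=c_1$ and $\ell_{2h}\cap\ell_{2k}=c_2$. The two situations therefore cannot both occur for one $h$. ∎

**Proof of Theorem 1.** Each $Q_{hk}$ comes from a form of bidegree $(2,2)$ in $(x^1,x^2)$ that lies in $\ker M$. By the rank condition, this form is a multiple of $(x^1)^\top F_{12}x^2$. Hence every $Q_{hk}$ vanishes identically on $\mathbb P^3$.

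As $T\ge5$, Lemma 1 shows that every frame $h$ outside the base is pinhole. Its centre is $\ell_{1h}\cap\ell_{2h}$, so all centres are distinct. Now $(P_fz)^\top F_{fg}P_gz\equiv0$ for all $f\ne g$, and the matrices are compatible by (S1).

The rays of a track meet pairwise, and they are distinct because no tracked point is an epipole. They are therefore concurrent or coplanar. A point of concurrence is not a centre, for the same reason. If the rays are coplanar, their plane contains all centres, and the track lies on the line of epipoles in every frame. ∎

### C. Proof of Theorem 2

Assume throughout that $T\ge8$, that the epipoles are in general position, and that the group is **not rigid**. By the proof of Theorem 1, every base has some $Q_{hk}\not\equiv0$.

General position has two consequences.

**(G1)** A plane contains at most two of the slits $\ell_{1h}$, and at most one if it contains the baseline. The same holds for the slits $\ell_{2h}$.

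**(G2)** For twisted $h$, every pencil has the form (4). The planes given by $p$ and by the forms $a_k$ are pairwise distinct, as are those given by $q$ and the forms $b_k$.

A *sheet* is an irreducible surface in $(\mathbb P^2)^T$ that satisfies all epipolar constraints and projects dominantly to every frame. For any base, triangulation maps a sheet birationally onto a surface in $\mathbb P^3$, with inverse given by $P_1$, $P_2$ and the maps $\Phi_h$. We identify the two. Thus sheets are exactly the irreducible surfaces in $\mathbb P^3$ on which all $Q_{hk}$ vanish and all these maps are dominant.

Let $Y$ be the union of the sheets, and let $d_f$ be the sum of the degrees of their projections to frame $f$. A nonzero $Q_{hk}$ meets a general line through $c_1$ in at most two further points. Since the base is arbitrary,
$$d_f\le2\qquad\text{for every frame } f.$$
We show that $Y$ is empty or a single plane, and then return to the tracks.

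#### C.1 Three lemmas on sheets

**Lemma 2.** *Suppose that a sheet has degree one over frame $f$, and that the induced map to frame $g$ is given by coprime forms of degree $n$.*

*(i) If the sheet has degree one over $h\ne f$, these forms vanish at $e_{fh}$ to order at least $n-2$, and to order $n-1$ when $h=g$.*

*(ii) If the sheet has degree one over seven frames including $f$ and $g$, then $n\le2$. For the base $(f,g)$, the sheet is a surface of degree $n$.*

*Proof.* The birational map from frame $f$ to frame $h$ sends a general line through $e_{fh}$ onto its epipolar line. It therefore restricts to a projective map between these lines, and $x^f,x^h$ are linear in one parameter. For $g\ne h$, the point $x^g=(F_{gf}x^f)\times(F_{gh}x^h)$ is at most quadratic in this parameter. The line contains no common zero of the forms except possibly $e_{fh}$. This proves (i).

In (ii), two general linear combinations of the forms meet in one point outside the base points. For $n\ge3$, Bézout's theorem would give $(n-1)^2+5(n-2)^2+1\le n^2$, which is false. Finally, general lines in frames $f$ and $g$ back-project to planes that meet in a general line of $\mathbb P^3$. Hence the surface has degree $n$. ∎

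The next lemma is Grassmann's classical construction of cubic surfaces.

**Lemma 3.** *Suppose that $x^j=P_jz$ on a sheet, for a camera $P_j$ and a frame $j$ outside the base. For a fourth frame $h$, consider the rows*
$$x^\top F_{h1}P_1,\qquad x^\top F_{h2}P_2,\qquad x^\top F_{hj}P_j.$$
*If they are independent for general $x$, then the sheet has degree one over $h$ and is parametrized by their $3\times3$ minors. These minors are cubic forms vanishing at $e_{h1},e_{h2},e_{hj}$. Otherwise $\Phi_h(z)^\top F_{hj}P_jz\equiv0$.*

*Proof.* On the sheet, all three rows annihilate $z$ when $x=x^h$. Each row vanishes at its own epipole. This proves the first statement.

The first two rows are independent for general $x$, since the slits are distinct. Both annihilate $z$ when $x=\Phi_h(z)$. In the dependent case, the third row does so too. ∎

**Lemma 4.** *No sheet is the image of an irreducible quadric $X$ under $z\mapsto(P_fz)_f$, for cameras whose centres $c_f$ are not all equal.*

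*Proof.* We show that such a sheet makes the group rigid. Call $f$ and $g$ *linked* if $(P_fz)^\top F_{fg}P_gz\equiv0$. Otherwise this form defines $X$, so $X$ contains the ray of $e_{fg}$ through $c_f$. By dominance, $c_f$ is not a vertex of $X$, so at most two lines of $X$ pass through it. Hence each frame is linked to all but at most two others.

The centres are distinct. Indeed, suppose that exactly $s\ge2$ frames share a centre. Any other frame is linked to at most one of them, because its epipoles are distinct. This gives $s\le3$ and $(T-s)(s-1)\le2s$, which is impossible for $T\ge8$.

Linked pairs therefore carry the true fundamental matrices of their cameras. By general position, no centre is coplanar with three centres linked to it.

Fix any track, with rays $r_f$. Linked rays are distinct and meet. If $r_g$ is linked to three rays through a point $z$, then $z\in r_g$, since otherwise the plane spanned by $z$ and $r_g$ would contain all four centres. Consequently, if five rays are concurrent, all rays are.

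Suppose that no five rays are concurrent. Fix $f$, and partition the rays linked to $r_f$ by the point where they meet it. There are at least five such rays, so there are at least two classes. A ray outside the class of $r_g$ is either not linked to $r_g$ or coplanar with $r_f$ and $r_g$. At most $2+1$ rays are of this kind. Thus there are exactly two classes: three rays through a point $z$, and at least two through a point $z'\ne z$.

Each ray other than the four through $z$ must be unlinked to two of those four. These $T-4\ge4$ remaining rays are therefore pairwise linked. They are not coplanar, so they are concurrent, necessarily at $z'$. Together with $r_f$ they give five concurrent rays, a contradiction.

Every track now has a point $z_i$ on all its rays. It is not a centre, because no tracked point is an epipole. By (S1), a change of coordinates makes one linked pair of cameras real, and hence all $z_i$ real. Replacing each other camera by $\operatorname{Re}(\omega P_f)$, for a generic $\omega\in\mathbb C$, gives a real reconstruction. ∎

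#### C.2 At most one frame has $d_f=2$

Suppose that two frames have $d_f=2$, and use them as the base. Let $\delta=\deg Y\in\{2,3,4\}$, and write $Y$ also for its reduced equation. Then $Y$ has multiplicity $\delta-2$ at $c_1$ and $c_2$. Every nonzero quartic factors as
$$Q_{hk}=Y\,\Pi_{hk}.$$
The factor $\Pi_{hk}$ has degree $4-\delta$ and multiplicity at least $4-\delta$ at both centres. It is thus a product of planes through the baseline. Let $\pi_h$ be the plane spanned by the baseline and $\ell_{1h}$.

Some frame is twisted. Otherwise $Y$, which contains no plane through $c_1$, would be a quadric $(P_hz)^\top F_{hk}P_kz=0$. It would contain $c_h$, so dominance would make it irreducible, contrary to Lemma 4.

Call $k$ a *partner* of $h$ if $Q_{hk}\not\equiv0$. By Lemma 1, a twisted frame has at least $T-4\ge4$ partners. Recall that $Q_{hk}$ vanishes on the slits of both $h$ and $k$.

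**Case $\delta=2$.** Here $Y$ misses both centres and so contains no slit. Fix a twisted $h$. For each partner $k$, (G1) gives $\Pi_{hk}=\pi_h\pi_k$ up to scale. The slit $\ell_{2h}$ lies in $\pi_h\cup\pi_k$ for every partner, and hence in $\pi_h$.

The slits of $h$ therefore meet at a point $O$ off the baseline. By Eq. (3), $Q_{hk}$ vanishes doubly at $O$. Since $O\notin\pi_k$, we get $O\in Y$. The map $\Phi_h$ is constant along lines through $O$, so no sheet is a cone with vertex $O$. Thus $Y$ is an irreducible quadric with at most two lines through $O$.

Consider the five pairs of planes given by $(p,q)$ and by $(a_k,b_k)$ for four partners. By (G2), at most two pairs involve $\pi_h$. Three others cut out distinct lines through $O$, none contained in $\pi_h$ or in any $\pi_k$. Each line lies on a nonzero $Q_{hk}$, and hence on $Y$. This is a contradiction.

**Case $\delta=3$.** Now $Y$ is smooth at $c_1$. Its lines through $c_1$ are coplanar, so it contains at most two slits $\ell_{1k}$. Suppose that a twisted $h$ had $\ell_{1h}\not\subset Y$. Then $\Pi_{hk}=\pi_h$ for four partners, and all four slits $\ell_{1k}$ would lie on $Y$. Hence $\ell_{1h}\subset Y$ for every twisted $h$, and at most two frames are twisted.

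Let $J$ consist of the base and the pinhole frames, so $|J|\ge6$. For $j,j'\in J$, the quadratic form $(P_jz)^\top F_{jj'}P_{j'}z$ vanishes on the cubic $Y$, and hence identically. Any pair in $J$ can thus serve as the base, with the same cameras.

Fix a twisted $h$. It stays twisted for each such base. Otherwise $x^h=Pz$ on $Y$ for some camera $P$, and the same degree argument makes $Pz$ orthogonal to $F_{h1}P_1z$ and $F_{h2}P_2z$ for all $z$. The entries of Eq. (3) would then have a common factor, which they do not.

Call a triple in $J$ *independent* if its rows in Lemma 3 are. By Lemmas 1 and 3, each pair in $J$ is completed to an independent triple by all but at most one further element. Hence $Y$ is irreducible and $d_h=1$. Moreover, $Y$ is parametrized from frame $h$ by four linearly independent coprime forms $z(x)$, of degree two or three.

If the degree were two, the minors of each independent triple would equal $z(x)$ times a linear form. That form cannot vanish at three epipoles, so one of the three would be a common zero of $z(x)$. Since any given element is avoided by some independent triple, $z(x)$ would have two common zeros. But the conics through two points parametrize a quadric. So the degree is three, and $z(x)$ vanishes at $e_{hj}$ for every $j\in J$.

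The three cubics $P_1z(x)$ are coprime. A quadratic common factor would give $d_1=1$. A linear one would leave three independent conics through four points in general position, which is impossible. If there is a second twisted frame $h'$, then $d_{h'}=1$, and Lemma 2(i) shows that $P_1z(x)$ also vanishes at $e_{hh'}$.

Thus $P_1z(x)$ vanishes at all $T-1\ge7$ epipoles of frame $h$, and so does $P_2z(x)$. Seven points with no three collinear impose independent conditions on cubics, since three lines can cover any six while avoiding the seventh. The entries of $P_1z(x)$ and $P_2z(x)$ therefore span at most three dimensions. They span four because $c_1\ne c_2$, a contradiction.

**Case $\delta=4$.** Every nonzero $Q_{hk}$ is now a scalar multiple of $Y$. A pinhole frame is nobody's partner, since its quartics contain a plane through $c_1$. By Lemma 1, at most one frame is pinhole. Hence at least five frames are twisted, and their slits lie on $Y$.

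At each centre, the tangent cone of $Y$ is a quadric cone containing five lines, no three coplanar. It therefore has rank three. This has four consequences.

1. *$Y$ is irreducible.* Otherwise there are two sheets, each of degree one over every frame. Only one contains $c_1$, so the other is a plane. The first is then a cubic, contrary to Lemma 2(ii).
2. *$Y$ is not singular along a slit.* Otherwise the tangent cone would be singular along that slit.
3. *No line $m_h$ contains a centre.* If $c_1\in m_h$, the linear part of Eq. (3) at $c_1$ is $(0,0,b(c_1)p)$. Then $p$ divides the equation of the tangent cone. The case of $c_2$ is symmetric.
4. *For twisted $h,k$, any point of $\ell_{1h}\cap\ell_{2k}$ is singular on $Y$.* If $h=k$, then $\Phi_h$ vanishes doubly there. If they are partners, then $\Phi_h$ and $\Phi_k$ both vanish there. In the remaining case, Lemma 1 and item 3 show that the slits of $h$ meet. Then $\ell_{2h}\subset\pi_h$, so $\ell_{2k}$ misses $\ell_{1h}$ by (G1).

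Pass to a smooth projective model of $Y$ on which the projections from the two centres, the baseline and the slits are morphisms. Let $L_1,L_2$ be the pullbacks of lines in frames 1 and 2. Let $C$ be the fibre class of the projection from the baseline. For twisted $h$, let $C_{1h},C_{2h}$ be the fibre classes of the projections from $\ell_{1h},\ell_{2h}$.

Fibre classes have square zero. Each other product counts the moving points of $Y$ on the line where two general planes of the respective systems meet. For $r=1,2$ and $h\ne k$, this gives
$$L_r^2=L_r\cdot C=L_r\cdot C_{rh}=C\cdot C_{rh}=C_{rh}\cdot C_{rk}=2,$$
$$L_1\cdot L_2=4,\qquad L_1\cdot C_{2h}=L_2\cdot C_{1h}=3.$$
The first row uses a general line through a double point, and the value 3 uses item 2. For all twisted $h,k$, we also have
$$C_{1h}\cdot C_{2k}\le2.$$
Indeed, the relevant line either meets two skew slits or passes through the singular point of item 4.

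Put $D=L_1-L_2$ and $V=\sum_h(C_{1h}-C_{2h})$, summing over five twisted frames. Then
$$D\cdot C=V\cdot C=0,\qquad D^2=-4,\qquad D\cdot V=-10,\qquad V^2\ge80-100=-20.$$
Hence $E=5D-2V$ satisfies $E\cdot C=0$ and $E^2\ge-100+200-80>0$. Since $C^2=0$ and $C\cdot L_1=2$, this contradicts (S3).

#### C.3 Any sheet is a plane

Suppose that a sheet exists. It is unique, since two sheets would give $d_f=2$ for all $f$. By C.2, the set $A=\{f:d_f=1\}$ has at least seven elements. By Lemma 2(ii), any two of its frames are related on the sheet by a homography or by a quadratic birational map. Divide $A$ into classes of frames related by homographies.

If there is one class, the sheet is a plane for a base in $A$. The general fibres of each $\Phi_h$ are lines, so every frame lies in $A$. Then all frames are related by homographies, as desired.

It remains to exclude several classes. Choose frame 1 in a smallest class, and let $B$ be the complement of that class in $A$, so $|B|\ge4$. For $g\in B$, let $\Sigma_g$ be the three base points of the map from frame 1 to frame $g$. Lemma 2(i) gives $e_{1g}\in\Sigma_g$, so these triples are not all equal. By (S2), any two of them share at least two points.

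Such triples either all contain a common pair, or lie in one four-point set and include three distinct triples. In the second case, the distinct epipoles force $|B|\le4$. But there are then at least four classes, so $|B|\ge\frac34|A|>4$. Hence all $\Sigma_g$ contain a common pair $\Sigma$. Being the intersection of two base sets, $\Sigma$ consists of two points, or of a point and a tangent direction.

The conics through $\Sigma$ form a four-dimensional space and parametrize an irreducible quadric $X$ birationally. This space contains the forms defining each frame in $B$. It also contains the line through $\Sigma$ times every linear form. Thus each frame in $A$ is a camera view of $X$, and different classes have different centres.

Suppose that a frame $h\notin A$ exists. By the first paragraph of the proof of Lemma 4, frame 1 is linked to some frame in $B$. Use this pair as the base. As $d_h\ne1$, Lemma 3 gives $\Phi_h(z)^\top F_{hj}P_jz\equiv0$ for every other $j\in A$. This identity equates the ratio of two generators of $\mathcal P_{hj}$ with a ratio of linear forms. At least five pencils therefore have a common factor, and $(*)$ shows that $h$ is pinhole.

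All frames are now camera views of $X$, contrary to Lemma 4.

#### C.4 Returning to the tracks

Fix a base. Let $G$ be the greatest common divisor of the $Q_{hk}$, and let $\gamma\le4$ be its degree. Each $z_i$ lies on $G=0$ or is a common zero of the forms $Q_{hk}/G$. By Bézout's theorem, points of the second kind lie on a curve of degree at most $(4-\gamma)^2$. So do their images in frame 1.

Let $X$ be a component of $G=0$, of degree $d$, that is not a sheet. If it is a cone with vertex $c_1$ or $c_2$, its tracks lie on an image curve of degree $d$. Otherwise some $\Phi_h$ maps it into a curve. This curve can be taken of degree at most $2d$, since $\Phi_h$ is quadratic. Adding the line $e_{h1}e_{h2}$ covers the tracks with $\Phi_h(z_i)=0$. So curves of total degree at most $3d$ cover the tracks on $X$.

Finally, suppose that $X$ is the plane of C.3. It is unique and hence invariant under conjugation, so its homographies $H_f$ can be chosen real. Use them to identify all frames. Each $F_{fg}$ becomes skew-symmetric, and Eq. (1) says that $x_i^f$, $x_i^g$ and $e_{fg}$ are collinear.

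A track on $X$ whose third point avoids the line $e_{31}e_{32}$ now has $x_i^1=x_i^2=x_i^3$ in $\mathbb P^2$. If some $x_i^h$ differed from this point, then $e_{h1},e_{h2},e_{h3}$ would be collinear. Hence every track on $X$ obeys the homographies, apart from those on one line.

The exceptional curves have total degree at most $(4-\gamma)^2+3\gamma\le16$. Taking real or imaginary parts of their equations makes them real. This proves (b). ∎

### D. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** All implied constants depend only on $\mathcal K$. Regard $Q_{hk}$ as a form of bidegree $(2,2)$. Let $Z$ be the nine-dimensional space of multiples of $(x^1)^\top F_{12}x^2$, and let $Q_{hk}^\perp$ be the component of $Q_{hk}$ orthogonal to $Z$. Put $\eta=\max_{h,k}\|Q_{hk}^\perp\|$.

We first show that $\eta=O(\varepsilon/\sigma)$. For a track, set $l_r=F_{hr}x^r$ for $r=1,2$. The identity
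$$x^h\times(l_1\times l_2)=(x^h\cdot l_2)\,l_1-(x^h\cdot l_1)\,l_2$$
shows that $l_1\times l_2$ is a bounded multiple of $x^h$, up to an error bounded by the residuals. Hence $\|MQ_{hk}\|=O(\varepsilon)$. Also, $M$ has norm $O(\varepsilon)$ on $Z$.

If $Q_{hk}^\perp\ne0$, it follows that $M$ has norm $O(\varepsilon/\|Q_{hk}^\perp\|)$ on the ten-dimensional space $Z+\mathbb RQ_{hk}^\perp$. This space meets the span of the top 27 right singular vectors nontrivially, so that norm is at least $\sigma$. The claim follows.

It remains to find a compatible family within distance $O(\eta)$. The function $\eta$ is continuous on $\mathcal K$, and by the proof of Theorem 1 it vanishes only at compatible families. By compactness, it suffices to work near one of them.

Choose the base cameras and the coordinates of Eq. (3) continuously. The quartics $Q_{hk}(z)$ then have norm $O(\eta)$. For each $h$, rescale so that $q=p+\rho$ with $\rho$ orthogonal to $p$, and set $P_h=(p,a,b)$. Then
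$$\Phi_h=p\,P_hz+\rho\,(p,a,0).$$
On the plane $p=0$, this gives $Q_{hk}=\rho\,a\,e_{h2}^\top F_{hk}\Phi_k$.

At the compatible family, $p=0$ is the plane $c_1c_2c_h$, and $e_{h2}^\top F_{hk}\Phi_k$ is the product of the planes $c_1c_2c_k$ and $c_2c_hc_k$. Neither equals $p=0$, by general position, and $a$ is independent of $p$. The factor multiplying $\rho$ therefore has norm bounded below on $p=0$ for all nearby families. Hence $\|\rho\|=O(\eta)$.

Substituting into Eq. (2) shows that $(P_hz)^\top F_{hk}P_kz$ has norm $O(\eta)$. For pairs involving the base, the corresponding form is $0$ or $-b\rho$. By (S1), the linear map $F\mapsto(P_fz)^\top FP_gz$ has a one-dimensional kernel, spanned by the fundamental matrix of $P_f$ and $P_g$. Its nonzero singular values are bounded below nearby. Each $F_{fg}$ is thus within $O(\eta)$ of that fundamental matrix, suitably scaled. ∎

**Proof of Corollary 1.** By Theorem 2, each window has a reconstruction. Adjacent windows share two consecutive frames. The centres of these two frames are distinct in either reconstruction, since otherwise Eq. (1) would have several independent solutions. Their unique fundamental matrix fixes all $z_i$ up to a projective transformation, by (S1). Aligning the windows in order gives one reconstruction of the whole clip. ∎
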